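# Boosting with Diverse Base Classifiers on a Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pool of base classifiers contains $k$ unknown members that are better than chance and err independently. We ask how accurate a classifier built from $T$ members of the pool can be. We determine the worst-case error exponent, for every advantage over chance and every ratio $T/k$, in two settings. If the voters are chosen in $T$ greedy rounds, AdaBoost with a rescaling step is optimal among all selection criteria, including those that reward diversity. If the learner need only be efficient, the optimal exponent is that of polling the hidden classifiers $T$ times with replacement, assuming the randomized Exponential Time Hypothesis. For $T=k$ and a small advantage, these exponents are 33.2% and 50% of the exponent of the hidden vote.

## 1 Introduction

Boosting [10, 11] builds an accurate classifier as a vote over base classifiers taken from a large pool. Each voter costs a search through the pool during training, and an evaluation at every later prediction. For this reason boosted ensembles are often pruned, and voters are sometimes selected by criteria that reward diversity as well as accuracy [18].

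Dasgupta and Long [6] gave a model in which diversity can be studied precisely. A pool $H$ of $n$ base classifiers contains an unknown subset $H^*$ of $k$ classifiers that err independently, each being correct with probability at least $p=\frac12+\gamma$. The rest of the pool is arbitrary. The majority vote of $H^*$ errs with probability at most $e^{-kC(p)}$, where $C(p)=-\frac12\ln(1-4\gamma^2)\approx 2\gamma^2$. Dasgupta and Long showed that $k$ rounds of Boost-by-Majority give error $e^{-\Omega(k)}$, plus a term that vanishes with the sample size. Barutcuoglu, Long and Servedio [3] obtained a guarantee of the same form with one pass over the pool. Lugosi and Vayatis [16] observed that, with no limit on the size of the vote, minimizing a convex loss reaches $e^{-2\gamma^2k}$ in the large-sample limit.

The vote built by Dasgupta and Long has exactly as many members as $H^*$. How much of the exponent of $H^*$ can a vote of that size retain? Exhaustive search retains all of it, in time $n^{O(k)}$. In this paper, we find out what can be retained without such a search, for a budget of $T=\tau k$ voters.

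The first answer concerns *greedy* algorithms. In each round, such an algorithm scores the base classifiers by an arbitrary function of their predictions on the sample, and takes the best one. We show that the optimal error after $T$ rounds is $e^{-k(R(\tau)+o(1))}$, where $R$ solves an explicit differential equation. As $\gamma\to0$,

$$
\frac{R(\tau)}{C(p)}\to\rho^2,\qquad\text{where}\quad \frac{\rho}{1-\rho}+\ln(1-\rho)=\frac\tau2,\quad 0<\rho<1. \tag{1}
$$

This exponent is attained by AdaBoost.S [19], which needs to know neither $k$ nor $\gamma$.

The second answer concerns algorithms that may work longer, but must output at most $T$ voters. Imagine drawing $T$ members of $H^*$ *with replacement* and taking their majority. Its error is $e^{-k(V(\tau)+o(1))}$ for an explicit $V>R$, and as $\gamma\to0$,

$$
\frac{V(\tau)}{C(p)}\to\frac{\tau}{1+\tau}. \tag{2}
$$

So $T$ such voters are worth $(1/k+1/T)^{-1}$ independent ones. We give a boosting algorithm that attains $V$ without knowing $H^*$. We prove unconditionally that no greedy algorithm followed by pruning does better, if its number of rounds is independent of $n$. Under the randomized Exponential Time Hypothesis, no algorithm running in time $f(k)n^{O(1)}$ does better. Both lower bounds hold even when the output may be a decision tree of depth $T$.

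| $T/k$ | 1/2 | 1 | 2 | 4 | 10 |
|---|---|---|---|---|---|
| $T$ greedy rounds | 0.220 | 0.332 | 0.465 | 0.605 | 0.768 |
| $T$ voters, found efficiently | 0.333 | 0.500 | 0.667 | 0.800 | 0.909 |
| $T$ voters, exhaustive search | 0.500 | 1 | 1 | 1 | 1 |

**Table 1.** The optimal fraction of the exponent $kC(p)$, as $\gamma\to0$.

The closest earlier upper bound is the analysis of AdaBoost.S by Mukherjee, Rudin and Schapire [19]. With the optimally weighted vote of $H^*$ as the comparison vector, their argument gives the fraction $\tau/(4+\tau)$ in place of (1). Our upper bound for $R$ amounts to optimizing the comparison vector of their Lemma 8 afresh in each round. Our algorithm for $V$ combines the Frank–Wolfe method [9] with the familiar device of sampling voters from a convex combination [22, 14].

Most of the work lies in the lower bounds. Earlier lower bounds on the number of rounds [10, 15, 13] assume only weak learnability, and let an adversary return any classifier with the promised advantage. Here the pool must contain independent classifiers, and the learner receives an exact maximizer of a score of its own choosing. As in [13], we reveal groups of random classifiers in stages. We then use a martingale to give all unrevealed classifiers, including those of $H^*$, the same conditional distribution, so that no score can favor $H^*$.

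The computational lower bound adapts Feige's reduction for covering problems [8], in which sets that do not come from a consistent labeling behave like random sets. See also [2, 17], and [20] for an application of coverage hardness to a different ensemble selection objective. We need this random-like behavior to hold for exponentially rare events, and against adaptive queries.

## 2 Preliminaries

### 2.1 The main model

Fix $0<\gamma<\frac12$, and let $p=\frac12+\gamma$ and $q=1-p$. A *source* consists of a set $H$ of $n$ classifiers $h:\mathcal X\to\{-1,1\}$ and a distribution $\mathbb P$ on $\mathcal X\times\{-1,1\}$. We call $yh(x)$ the *correctness sign* of $h$. The source is *$k$-diverse* if some $H^*\subseteq H$ of size $k$ has mutually independent correctness signs, each equal to $1$ with probability at least $p$. The sample $(x_1,y_1),\dots,(x_m,y_m)$ is drawn independently from $\mathbb P$.

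In our lower bounds, $\mathcal X=\{-1,1\}^n$, the base classifiers are the coordinates, and $y$ is a fair coin independent of the correctness signs. Such a source is specified by the joint law of those signs.

A *greedy algorithm* proceeds in rounds. In round $t$ it knows the labels, its own random bits, and the previously chosen $h_1,\dots,h_{t-1}$ with their predictions on the sample. It selects any *score* $\{-1,1\}^m\to\mathbb R$, and receives an $h_t\in H$ maximizing the score of $(h(x_1),\dots,h(x_m))$. Ties are broken by a fixed ordering of $H$. (Random tie-breaking is treated after Lemma 5.) The output is any function of the predictions of the chosen classifiers. This covers boosting by reweighting and by filtering, totally corrective boosting, and forward selection with refitting or with a diversity penalty.

For real-valued $F$, let $L(F)=\frac1m\sum_i e^{-y_iF(x_i)}$. We use AdaBoost.S [19] in the following form, starting from $F_0=0$.

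- For rounds $t=1,\dots,T$:
  - let $Q_t$ be the distribution on the sample with $Q_t(i)\propto e^{-y_iF_{t-1}(x_i)}$;
  - choose $h_t$ with the greatest accuracy $a_t$ under $Q_t$, and if $a_t=1$, stop and output $h_t$;
  - let $\alpha_t=\max\{0,\frac12\ln\frac{a_t}{1-a_t}\}$;
  - let $F_t=\beta_t(F_{t-1}+\alpha_th_t)$, where $\beta_t\in[0,1]$ minimizes $L(F_t)$.
- Output $\operatorname{sign}(F_T)$, where $\operatorname{sign}(0)=1$.

### 2.2 Two exponents

Define

$$
C(u)=-\tfrac12\ln\big(4u(1-u)\big),\qquad D(u)=u\ln\frac up+(1-u)\ln\frac{1-u}{q},
$$

and $D_-(u)=D(\min\{u,p\})$. The function $D_-$ is convex and nonincreasing. On $[\frac12,p]$, $D$ decreases from $C(p)$ to $0$. Let $g:[0,C(p)]\to[\frac12,p]$ be its inverse. Our exponents are given by

$$
R'(\tau)=C\big(g(R(\tau))\big),\quad R(0)=0,\qquad\qquad V(\tau)=\min_{1/2\le u\le p}\big(D(u)+\tau C(u)\big).
$$

Equivalently, $R$ is the inverse of $w\mapsto\int_0^w ds/C(g(s))$. This integral diverges as $w\to C(p)$, because $C(g(s))$ vanishes quadratically there. Hence $R:[0,\infty)\to[0,C(p))$ is strictly increasing and strictly concave.

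For $\tau>0$, the strictly convex function $D+\tau C$ has negative derivative at $\frac12$ and positive derivative at $p$. We write $u_*\in(\frac12,p)$ for its minimizer.

We will use the following standard estimates [5]. If $ub$ is an integer, then

$$
\frac{e^{-bD(u)}}{b+1}\le\Pr(\mathrm{Bin}(b,p)=ub)\le e^{-bD(u)}. \tag{3}
$$

If $b$ is even, then

$$
\frac{e^{-bC(v)}}{b+1}\le\Pr(\mathrm{Bin}(b,v)=b/2)\le e^{-bC(v)}. \tag{4}
$$

### 2.3 Main results

Below, $c$ is an absolute constant, and asymptotic notation may hide dependence on $\gamma$, $\tau$ and $\epsilon$.

**Theorem 1.** *(a) On any $k$-diverse source, with probability at least $1-\delta$, the output $h$ of $T$ rounds of AdaBoost.S satisfies*

$$
\mathbb P(h(x)\ne y)\le\frac{4(k+1)}{\delta}e^{-kR(T/k)}+c\,\frac{T\ln(2nm)+\ln(1/\delta)}{m}.
$$

*(b) Fix $\tau,\epsilon>0$. For all large $k$, there is a $k$-diverse source with $\ln n=O(k^4)$ on which, for every $m$, every greedy algorithm with at most $\tau k$ rounds has error at least $e^{-k(R(\tau)+\epsilon)}$ with probability at least $9/10$.*

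**Theorem 2.** *(a) There is a greedy algorithm that, given $k$, $\gamma$ and $T$, uses $O(T^3)$ rounds and polynomially many arithmetic operations, and outputs a majority vote $h$ of $T$ base classifiers (possibly repeated). On any $k$-diverse source, with probability at least $1-\delta$,*

$$
\mathbb P(h(x)\ne y)\le\frac{12(k+1)}{\delta}e^{-kV(T/k)}+c\,\frac{T\ln(2nm)+\ln(1/\delta)}{m}.
$$

*(b) Fix $\tau,\epsilon>0$. For all large $k$ and every $S$, there is a $k$-diverse source with $\ln n=O((S+k)^4)$ that has the following property. For every $m$, if a greedy algorithm runs for $S$ rounds and outputs a decision tree of depth at most $\tau k$ over its chosen classifiers, then its error is at least $e^{-k(V(\tau)+\epsilon)}$ with probability at least $9/10$.*

Theorem 3, in Section 6, is the corresponding lower bound for arbitrary efficient algorithms.

## 3 Some Lemmas

We begin by comparing the exponents.

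**Lemma 1.** *For $\tau>0$, we have $R(\tau)<V(\tau)<\min\{1,\tau\}C(p)$, and the limits (1) and (2) hold. For fixed $\gamma$, as $\tau\to\infty$,*

$$
C(p)-R(\tau)\sim\frac{\ln^2(p/q)}{2\tau},\qquad C(p)-V(\tau)\sim\frac{\ln^2(p/q)}{8\tau}.
$$

Thus, for every $\gamma$, approaching the full exponent takes asymptotically four times as many greedy rounds as it takes voters.

*Proof.* The values of $D+\tau C$ at $\frac12$ and $p$ are $C(p)$ and $\tau C(p)$, and its minimum is interior. Choose $s>0$ with $R(s)=D(u_*)$. Concavity gives $R(\tau)\le D(u_*)+(\tau-s)C(u_*)<V(\tau)$.

Write $u=p-\rho\gamma$. As $\gamma\to0$, uniformly for $0<\rho<1$,

$$
D(u)\sim2\gamma^2\rho^2,\qquad -D'(u)\sim4\gamma\rho,\qquad C(u)\sim2\gamma^2(1-\rho)^2.
$$

Minimizing $\rho^2+\tau(1-\rho)^2$ gives (2). The identity $\tau=\int_{g(R(\tau))}^p(-D'(u)/C(u))\,du$ becomes $\tau=\int_0^\rho 2s(1-s)^{-2}ds$, which is (1).

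Finally, $D(\frac12+s)=C(p)-s\ln(p/q)+O(s^2)$ and $C(\frac12+s)=2s^2+O(s^4)$. Optimizing over $s$ gives the claim for $V$. The same expansions show that the derivative of $1/(C(p)-R)$ tends to $2/\ln^2(p/q)$. □

The upper bounds use diversity only through the next lemma, which is a standard step in PAC-Bayesian analysis [23].

**Lemma 2.** *Let $u_i$ be the fraction of $H^*$ that is correct on example $i$, and let $K=2(k+1)/\delta$. With probability at least $1-\delta/2$,*

$$
\frac1m\sum_{i=1}^m e^{kD_-(u_i)}\le K. \tag{5}
$$

*Proof.* The Chernoff bound gives $\Pr(u_i=j/k)\le e^{-kD_-(j/k)}$ for $j=0,\dots,k$. So each summand has expectation at most $k+1$, and Markov's inequality applies. □

**Lemma 3.** *With probability at least $1-\delta/2$, every weighted vote of $T$ members of $H$ has error at most twice its training error plus $\frac8m\big(T\ln(n(2m+1))+\ln\frac8\delta\big)$.*

*Proof.* For a class with growth function $\Pi$, the probability that some member has error exceeding twice its training error plus $\beta$ is at most $4\Pi(2m)e^{-m\beta/8}$ [1, Theorem 5.7]. Homogeneous halfspaces in $\mathbb R^T$ have VC-dimension $T$, so here $\Pi(2m)\le n^T(2m+1)^T$. □

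The remaining two lemmas show how to hide $H^*$ from every score. It is important that the first bound does not depend on $m$. The entropy inequalities and the Efron–Stein inequality used below can be found in [4].

**Lemma 4.** *Let $\kappa>0$. Let $Z\in\{-1,1\}^m$ have independent coordinates, and obtain $Z'$ by flipping each coordinate $i$ independently with probability $\kappa_i\in[\kappa,\frac12]$. For nonempty $B\subseteq\{-1,1\}^m$, define*

$$
\phi_B(z)=\sqrt{-\ln\Pr(Z'\in B\mid Z=z)}.
$$

*Then $\operatorname{Var}\phi_B(Z)\le\kappa^{-4}$.*

*Proof.* We may assume that $B$ is not the whole cube, so that $\phi_B>0$. Fix $z$. Let $\mu$ be the law of $Z'$ given $Z=z$, let $Q$ be $\mu$ conditioned on $B$, and let $d_i=|Q(Z_i'=1)-\mu(Z_i'=1)|$. Since $\mu$ is a product measure, superadditivity of relative entropy and Pinsker's inequality give

$$
\phi_B(z)^2=\mathrm{KL}(Q\|\mu)\ge2\sum_i d_i^2.
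$$

Let $z^i$ be $z$ with coordinate $i$ flipped. Then

$$
\frac{\Pr(Z'\in B\mid Z=z^i)}{\Pr(Z'\in B\mid Z=z)}=\mathbf E_Q\,\omega_i,
$$

where $\omega_i$ equals $\kappa_i/(1-\kappa_i)$ if $Z'_i=z_i$, and its reciprocal otherwise. We have $\omega_i\in[\kappa,1/\kappa]$ and $\mathbf E_\mu\omega_i=1$, so $|\mathbf E_Q\omega_i-1|\le d_i/\kappa$. The logarithm is $(1/\kappa)$-Lipschitz on $[\kappa,\infty)$, so $|\phi_B(z^i)^2-\phi_B(z)^2|\le d_i/\kappa^2$. Therefore

$$
\sum_i\big(\phi_B(z^i)-\phi_B(z)\big)^2\le\frac{\sum_i d_i^2}{\kappa^4\phi_B(z)^2}\le\frac1{2\kappa^4}.
$$

The Efron–Stein inequality completes the proof. □

Fix $0<\kappa<\frac12$. Consider signs $Z_1,\dots,Z_S$ and a variable $N\sim\mathrm{Bin}(k,p)$ on a finite probability space. Call them *calibrated* if there is a filtration $(\mathcal G_t)$ such that, for each $t$, $Z_t$ is $\mathcal G_t$-measurable and

$$
(1-2\kappa)\,\mathbf E[Z_t\mid\mathcal G_{t-1}]=\mathbf E[2N/k-1\mid\mathcal G_{t-1}]. \tag{6}
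$$

We turn them into a source as follows. For each example, draw $(Z_1,\dots,Z_S,N)$, and let a uniformly random set of $N$ members of $H^*$ be correct. This makes the source $k$-diverse. All other classifiers are *decoys*, each with a level $t\le S$. The correctness sign of a decoy of level $t$ is $Z_t$, flipped independently with probability $\kappa$. Order $H$ by level, with $H^*$ last.

**Lemma 5.** *For calibrated variables, the numbers of decoys can be chosen so that $\ln n=O((S+k)^4/\kappa^4)$ and the following holds. For every $m$, every greedy algorithm with at most $S$ rounds chooses only decoys with probability at least $11/12$.*

*Proof.* Let $\Delta=6(S+k)/\kappa^2$, $\eta=\kappa^{-4}\Delta^{-2}$ and $\nu_t=4\Delta(S+1-t)$. Put $\lceil e^{\nu_t^2}\rceil$ decoys in level $t$.

Consider a modified run, in which round $t$ maximizes only over levels $1,\dots,t$. Fix $t$. Condition on the algorithm's random bits, the labels, the history $\mathcal G_{t-1}$ of each example, and the values of all decoys of levels below $t$. This determines the score of round $t$ in the modified run. Since the labels are fixed, we may regard it as a function of the vector of correctness signs.

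Let $\mathbf Z_s\in\{-1,1\}^m$ list the values of $Z_s$ on the sample. By (6) and the tower property, the vectors $\mathbf Z_s$, $s\ge t$, all have the same conditional law, which is a product measure. Moreover, the correctness vector of each member of $H^*$ is distributed as a $\kappa$-noisy copy of a vector with that law. Let $\bar\phi_B$ be the mean of $\phi_B$ under that law.

Let $\theta$ be the largest value of the score for which $B=\{\text{score}\ge\theta\}$ has $\bar\phi_B\le\nu_t-2\Delta$. It exists, because the smallest value gives $\bar\phi_B=0$. The set $B'=\{\text{score}>\theta\}$ is either empty or has $\bar\phi_{B'}>\nu_{t+1}+2\Delta$.

By Lemma 4 and Chebyshev's inequality, $\phi_B(\mathbf Z_t)\le\nu_t-\Delta$ except with probability $\eta$. Given such a $\mathbf Z_t$, the decoys of level $t$ all miss $B$ with probability at most

$$
\exp\big(-e^{\nu_t^2-(\nu_t-\Delta)^2}\big)\le e^{-\Delta^2}.
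$$

Similarly, if $B'$ is nonempty and $s>t$, then $\phi_{B'}(\mathbf Z_s)\ge\nu_{t+1}+\Delta$ except with probability $\eta$. Given such a $\mathbf Z_s$, some decoy of level $s$ lies in $B'$ with probability at most

$$
2e^{\nu_{t+1}^2-(\nu_{t+1}+\Delta)^2}\le2e^{-\Delta^2}.
$$

The same argument applies to each member of $H^*$, which is distributed like a level with a single decoy.

So, except with probability $(S+k)(\eta+2e^{-\Delta^2})\le3(S+k)\eta$, some decoy of level $t$ scores at least $\theta$, and nothing in a later level or in $H^*$ scores more than $\theta$. This holds in all rounds except with probability $3S(S+k)\eta\le1/12$. When it holds, the true run coincides with the modified run. □

Random tie-breaking changes nothing. In each round, append independent fair bits to every correctness vector, and use them as a secondary score. Lemma 4 covers these coordinates with $\kappa_i=\frac12$, and the probability of a remaining tie tends to zero with their number.

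Below we write $\tilde v=(v-\kappa)/(1-2\kappa)$. A sign that is positive with probability $\tilde v$ is positive with probability $v$ after flipping, and $\tilde v\ge v$ when $v\ge\frac12$.

## 4 Proof of Theorem 1

**Part (a).** Assume (5). If the algorithm stops early, its training error is zero, so suppose that it does not. Put

$$
w_t=\frac1k\ln\frac{K}{L(F_t)}.
$$

This sequence is nonnegative and nondecreasing.

As in [19], rescaling ensures that $\sum_iQ_t(i)\,y_iF_{t-1}(x_i)\ge0$. This is clear if $F_{t-1}=0$. Otherwise $\beta_{t-1}>0$, and the inequality says that the derivative of the loss with respect to $\beta$ is nonpositive at the minimizer. With $U$ the uniform distribution on the sample, it follows that

$$
\mathrm{KL}(Q_t\|U)=-\sum_iQ_t(i)\,y_iF_{t-1}(x_i)-\ln L(F_{t-1})\le-\ln L(F_{t-1}).
$$

The chosen classifier is at least as accurate as the average member of $H^*$, so $a_t\ge\sum_iQ_t(i)u_i$. Using Jensen's inequality, the variational formula for relative entropy, and (5),

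$$
kD_-(a_t)\le\sum_iQ_t(i)\,kD_-(u_i)\le\mathrm{KL}(Q_t\|U)+\ln K\le kw_{t-1}.
$$

If $w_{t-1}<C(p)$, this gives $a_t\ge g(w_{t-1})>\frac12$. Adding $\alpha_th_t$ then multiplies the loss by $2\sqrt{a_t(1-a_t)}=e^{-C(a_t)}$, and so

$$
w_t\ge w_{t-1}+\frac1kC(g(w_{t-1})). \tag{7}
$$

We claim that $w_t\ge R(t/k)$ for all $t$. Suppose this holds for $t-1$. If $w_{t-1}\ge R(t/k)$, we are done. Otherwise $w_{t-1}=R(s)$ for some $s\ge(t-1)/k$, and (7) and concavity give

$$
w_t\ge R(s)+R'(s)/k\ge R(s+1/k)\ge R(t/k).
$$

The training error is thus at most $L(F_T)\le Ke^{-kR(T/k)}$. Lemmas 2 and 3 finish part (a).

**Part (b).** We construct calibrated signs whose accuracy declines only while they have given no evidence about the label.

Choose an integer $J$ so that $\sigma=\tau/J$ satisfies $\sigma C(p)\le\epsilon/3$. Let

$$
v_j=g\big(R((j-1)\sigma)\big),\qquad j=1,\dots,J+1,
$$

so that $p=v_1>\dots>v_{J+1}>\frac12$. Since $C(v_j)=R'((j-1)\sigma)$ and $R'$ is strictly decreasing, comparing sums with integrals gives

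$$
\sigma\sum_{i=1}^{j-1}C(v_i)>D(v_j)\quad(j\ge2),\qquad\quad \sigma\sum_{i=1}^{J}C(v_i)\le R(\tau)+\frac\epsilon3. \tag{8}
$$

Choose $v_0\in(p,1)$ with $D(v_0)<\sigma C(p)$. Choose $\kappa<1-v_0$ small enough that $C(\tilde v_j)\le C(v_j)+\epsilon/(3\tau)$ for every $j$. None of these choices depends on $k$. Let $b$ be the least even integer that is at least $\sigma k$, and let $S=Jb\ge\tau k$.

Generate $Z_1,\dots,Z_S$ in $J$ blocks of length $b$. The process has a *state*, initially $v_1$, and is initially *active*. A block generated in state $v$ consists of independent signs, each positive with probability $\tilde v$. Once the process is inactive, its state never changes. If it is active during block $j$, its state is $v_j$, and it is updated at the end of the block as follows.

- If the block has nonzero sum, the process becomes inactive and keeps its state.
- If the block has sum zero, then with probability $\xi_j=(v_0-v_j)/(v_0-v_{j+1})$ the process stays active and moves to $v_{j+1}$. Otherwise it becomes inactive and moves to $v_0$.

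Let $\mathcal G_t$ record the first $t$ signs and the updates for all blocks completed by then. Since $\xi_jv_{j+1}+(1-\xi_j)v_0=v_j$, the state is a martingale. Let $A$ be its final value, so $\mathbf EA=p$.

Next we couple $A$ with $N\sim\mathrm{Bin}(k,p)$ so that $\mathbf E[N/k\mid A]=A$. For each $j\ne1$, split the mass of the event $A=v_j$ between $N=\lfloor v_jk\rfloor$ and $N=\lceil v_jk\rceil$ so that the mean is $v_jk$. By (3), each of these values has binomial probability $e^{-kD(v_j)+o(k)}$. By (4),

$$
\Pr(A=v_0)\le e^{-k\sigma C(p)},\qquad \Pr(A=v_j)\le \exp\Big(-k\sigma\sum_{i=1}^{j-1}C(v_i)\Big)\quad(j\ge2).
$$

By (8) and the choice of $v_0$, enough binomial mass is available when $k$ is large. Assign all the remaining mass to $A=v_1$. The conditional mean there is also correct, because $\mathbf EA=\mathbf EN/k$.

Draw $N$ from this coupling, independently of the rest of the process given $A$. If the state after $t-1$ signs is $v$, both sides of (6) equal $2v-1$. So Lemma 5 applies, and with probability at least $9/10$ the output is a function of the decoys.

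Finally, consider the event $A=v_{J+1}$. By (4) and (8), its probability is at least

$$
\prod_{j=1}^J\frac{\xi_j\,e^{-bC(\tilde v_j)}}{b+1}\ge e^{-k(R(\tau)+2\epsilon/3)-o(k)}.
$$

Given this event, $(Z_1,\dots,Z_S)$ is uniform on the strings whose blocks all sum to zero. That law is invariant under negation, so the predictions of the decoys are jointly independent of $y$. Every function of them therefore errs with conditional probability $\frac12$. For large $k$, its error is at least $e^{-k(R(\tau)+\epsilon)}$. □

## 5 Proof of Theorem 2

**Part (a).** Let $\tau=T/k$, and define

$$
\lambda=\frac12\ln\frac{u_*}{1-u_*}\le\frac12\ln\frac pq,\qquad \psi(u)=ue^{-\lambda}+(1-u)e^{\lambda}.
$$

**Lemma 6.** *For all $u\in[0,1]$, $\psi(u)^T\le e^{-kV(\tau)}e^{kD_-(u)}$.*

*Proof.* Direct calculation gives $-\ln\psi(u_*)=C(u_*)$ and

$$
-\frac{\psi'(u_*)}{\psi(u_*)}=\frac{2u_*-1}{2u_*(1-u_*)}=C'(u_*).
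$$

So the convex function $D_--\tau\ln\psi$ has value $V(\tau)$ and derivative zero at $u_*$. □

Let $r_{h,i}\in\{0,1\}$ indicate that $h$ is correct on example $i$. The algorithm first finds a mixture of base classifiers that would do well if polled $T$ times, keeping track of its accuracy $f_i$ on each example. It then derandomizes the poll. Put $s=1/(2T^2e^{4\lambda})$.

- Let $f_i=r_{h,i}$, where $h$ has the greatest training accuracy.
- Repeat $\lceil4\lambda T/s\rceil$ times:
  - choose $h$ with the greatest accuracy under the weights $\psi(f_i)^{T-1}$;
  - replace each $f_i$ by $(1-s)f_i+sr_{h,i}$.
- For $t=1,\dots,T$, choose $h_t$ with the greatest accuracy under the weights $\psi(f_i)^{T-t}\prod_{j<t}\psi(r_{h_j,i})$.
- Output the majority vote of $h_1,\dots,h_T$.

This uses $O(T^3)$ rounds. Let $\Phi(f)=\frac1m\sum_i\psi(f_i)^T$ and $\Phi^*=\frac1m\sum_i\psi(u_i)^T$. Under (5), Lemma 6 gives $\Phi^*\le Ke^{-kV(\tau)}$.

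Consider a step from $f$ to $f'$ in the first loop. Write $\psi(f_i')=\psi(f_i)(1+sd_i)$, where $d_i=\psi(r_{h,i})/\psi(f_i)-1$. Since $|d_i|\le e^{2\lambda}$, we have $(sTd_i)^2\le s/2\le1$, and hence

$$
(1+sd_i)^T\le e^{sTd_i}\le1+sTd_i+s/2.
$$

The function $\psi$ is affine and decreasing, and $h$ is at least as accurate as the average member of $H^*$. Together with convexity of the $T$th power, this gives

$$
\frac Tm\sum_i\psi(f_i)^Td_i\le\frac Tm\sum_i\psi(f_i)^{T-1}\big(\psi(u_i)-\psi(f_i)\big)\le\Phi^*-\Phi(f).
$$

Combining the last two displays,

$$
\Phi(f')-2\Phi^*\le(1-s/2)\big(\Phi(f)-2\Phi^*\big).
$$

Initially $\Phi(f)\le e^{2\lambda T}\Phi^*$, so the first loop ends with $\Phi(f)\le3\Phi^*$.

For the second loop, let

$$
\Phi_t=\frac1m\sum_i\psi(f_i)^{T-t}\prod_{j\le t}\psi(r_{h_j,i}).
$$

If $h_t$ were drawn from the mixture, the expectation of $\Phi_t$ would be $\Phi_{t-1}$. The algorithm chooses $h_t$ to minimize $\Phi_t$, so $\Phi_T\le\Phi_0=\Phi(f)$. Now $\Phi_T=L(\lambda\sum_th_t)$ bounds the training error of the vote, which is therefore at most $3Ke^{-kV(\tau)}$. Lemmas 2 and 3 finish part (a).

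**Part (b).** Choose $\kappa<q$ so that $\tau C(\tilde u_*)\le\tau C(u_*)+\epsilon/2$. Let $u=\lceil u_*k\rceil/k$ and $N\sim\mathrm{Bin}(k,p)$. Let $A$ be the conditional expectation of $N/k$ given the indicator of the event $N=uk$. Thus $A=u$ on this event, and $A=p+o(1)$ otherwise. Given $N$, let $Z_1,\dots,Z_S$ be independent signs, each positive with probability $\tilde A$. These are calibrated, with $\mathcal G_t$ generated by $A,Z_1,\dots,Z_t$. By Lemma 5, with probability at least $9/10$ the output tree queries only decoys.

Condition a test example on $N=uk$. Given $y$, the values $yZ_t$ are independent votes of accuracy $\tilde u$. The tree touches at most $T=\lfloor\tau k\rfloor$ levels. It can therefore be simulated from $T$ such votes, by using a new vote whenever it touches a new level and generating the flips separately.

Add one unused vote if $T$ is odd. When the votes are tied, they are independent of $y$. By (3) and (4), the error of the tree is at least

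$$
\frac{e^{-kD(u)}}{k+1}\cdot\frac{e^{-(T+1)C(\tilde u)}}{2(T+2)}\ge e^{-k(V(\tau)+\epsilon)}
$$

for large $k$. □

## 6 A computational lower bound

In this section the learner sees the predictions of all $n$ base classifiers on every example, and is limited only in running time. The *randomized Exponential Time Hypothesis* (ETH) asserts that, for some $a>0$, no randomized algorithm decides 3SAT on $N$ variables in time $2^{aN}$.

A *projection game* is a bipartite multigraph $(U,W,E)$ with an alphabet $\Sigma$ and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of its left endpoint to that of its right endpoint. The *value* is the largest fraction of edges satisfied by a labeling. The following is a consequence of known results.

**Lemma 7.** *Assume randomized ETH, and fix $s>0$. No randomized algorithm running in time $f(|E|)|\Sigma|^{O(1)}$, with $f$ computable, distinguishes projection games of value $1$ from those of value at most $s$. This holds even if all left vertices have the same degree.*

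*Proof.* Guruswami et al. [12, Theorem 1.2] prove such a statement for binary constraint satisfaction problems with a constant gap, parameterized by the number of variables. Their reduction from 3SAT applies equally to randomized algorithms. By merging constraints on the same pair of variables and rounding their relative multiplicities, we may bound the number of constraints in terms of the parameter.

The constraint-versus-variable game is then a projection game with left degree two, whose value is $1$ or at most $1-\epsilon_0$ for a constant $\epsilon_0>0$. In the latter case, its $j$-fold parallel repetition has value at most $(1-\epsilon_0^2/16)^j$ ([21]; see [7, Corollary 1.2]). Take $j$ to be a large constant. □

**Theorem 3.** *Assume randomized ETH. Let $\gamma$ and $\tau>0$ be rational, and let $\epsilon>0$. There is no learning algorithm that runs in time $f(k)n^{O(1)}$, with $f$ computable, and has the following guarantee: for all large $k$ and every $k$-diverse source, with probability at least $2/3$, it outputs a decision tree over $H$ of depth at most $\tau k$ and error at most $e^{-k(V(\tau)+\epsilon)}$.*

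The algorithm of Theorem 2(a), given $e^{O(k)}\ln(2n)$ examples, runs within this time bound and attains the exponent $V(\tau)$.

To prove Theorem 3, we first fix some constants. Choose $\theta\in(0,1)$ with $2\theta\ln(1/q)\le\epsilon/4$. Choose an even $b$ so large that $u=\lceil u_*b\rceil/b$ is less than $p$ and

$$
D(u)+\tau C(u)+\frac{\ln(b+1)}b\le V(\tau)+\frac\epsilon4,\qquad e^{\theta^2b/(2\tau)}\ge8. \tag{9}
$$

Then choose $M$ large and $s>0$ small, so that $\eta=b\tau/M+b^2M^2s$ satisfies

$$
e^{2b}\,2^{\tau b+1}\eta^\theta\le\tfrac12. \tag{10}
$$

Take a game as in Lemma 7. Let $r$ be a sufficiently large multiple of $(|E|!)^b$, depending on the game only through $|E|$, and let $k=rb$. Create $k$ *slots*, and let each left vertex own $k/|U|$ of them. The base classifiers are the pairs $(i,a)$ consisting of a slot $i$ and a label $a\in\Sigma$.

A random *table* has $b$ seats. To generate it, draw a right vertex with probability proportional to its degree. Then, independently for each seat, draw a uniform edge at that vertex and a uniform slot owned by the left endpoint of that edge. The edge at any given seat is uniform on $E$, and its slot is uniform among all slots.

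A *seating* consists of $r$ independent tables, conditioned on every slot appearing exactly once. This event has probability at least $e^{-2k}$. To see this, note that the expected number of occurrences of each $b$-tuple of edges is an integer. With probability at least $(r+1)^{-|E|^b}\ge e^{-k}$, every tuple occurs exactly that often [5, Theorem 11.1.4]. Each left vertex then has exactly $d=k/|U|$ seats, and the slots are distinct with probability $(d!/d^d)^{|U|}\ge e^{-k}$.

The correctness signs of each example are generated as follows.

- Draw a seating. Let $j(i)$ be the table of slot $i$, and $e(i)$ the edge at its seat.
- Independently for each table $j$, draw $N_j\sim\mathrm{Bin}(b,p)$.
- Independently for each table $j$ and each $a'\in\Sigma$, draw a uniform sign vector $\zeta_{j,a'}$, indexed by the slots at table $j$, with exactly $N_j$ positive entries.
- Give $(i,a)$ the correctness sign $\zeta_{j(i),\,\pi_{e(i)}(a)}(i)$.

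**Lemma 8.** *If the game has value $1$, the source is $k$-diverse.*

*Proof.* Fix a labeling that satisfies every edge, and pair each slot with the label of its owner. Given the seating, all of these classifiers at table $j$ read the same vector $\zeta_{j,a'}$, where $a'$ is the label of that table's right vertex, and they read distinct entries. Since $N_j$ is binomial, these entries are independent, each positive with probability $p$. Different tables are independent. The resulting joint law does not depend on the seating. □

**Lemma 9.** *If the game has value at most $s$, every decision tree of depth at most $\tau k$ has error at least $\frac18e^{-k(V(\tau)+\epsilon/2)}$.*

*Proof.* Fix a tree and one of its leaves $\ell$. Let $\Lambda_i$ be the set of labels $a$ such that $(i,a)$ is queried on the path to $\ell$. Then $\sum_i|\Lambda_i|\le\tau k$. Call a table *bad for $\ell$* if two of its seats, with edges $e,e'$ and slots $i,i'$, satisfy

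$$
\pi_e(\Lambda_i)\cap\pi_{e'}(\Lambda_{i'})\ne\emptyset. \tag{11}
$$

First, we claim that an unconditioned table is bad with probability at most $\eta$. By Markov's inequality, some seat has $|\Lambda_i|>M$ with probability at most $b\tau/M$.

For the other case, consider the following random labeling, in which an empty list yields an arbitrary label. Each left vertex picks a random slot $i$ that it owns, and a random label in $\Lambda_i$. Each right vertex independently picks a random incident edge $e'$, a random slot $i'$ of its left endpoint, and a random $a\in\Lambda_{i'}$, and takes the label $\pi_{e'}(a)$. For a uniform edge $e$, the choices at its endpoints give a tuple $(e,i,e',i')$ distributed like two seats at a table. If (11) holds and both lists have size at most $M$, then $e$ is satisfied with probability at least $M^{-2}$. So this situation has probability at most $M^2s$. Summing over pairs of seats proves the claim.

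The tree has at most $2^{\tau k}$ leaves, and conditioning increases probabilities by a factor of at most $e^{2k}$. By (10), the probability that a seating has at least $\theta r$ bad tables for some leaf is at most

$$
e^{2k}\,2^{\tau k}\,2^r\eta^{\theta r}\le\tfrac12.
$$

From now on, condition on a seating for which this does not happen.

Each query reads one entry of one vector $y\zeta_{j,a'}$. Call it *fresh* if it is the first query on its path to read that vector. Let $\mathbb P_0$ be the law obtained by conditioning further on $N_j=b/2$ for every $j$. Under $\mathbb P_0$, the vectors $y\zeta_{j,a'}$ are independent, uniform among vectors with sum zero, and independent of $y$. In particular, the answer to a fresh query is a fair coin given the earlier answers.

For a fixed set $B$ of tables, the running sum of the answers to fresh queries outside $B$ is thus a martingale with at most $\tau k$ steps. By Azuma's inequality and (9), the probability that its final value exceeds $\theta k$ in absolute value for some $B$ is at most

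$$
2^{r+1}e^{-\theta^2k/(2\tau)}\le\tfrac12.
$$

For a leaf $\ell$, let $B_\ell$ be its set of bad tables. Let $n_1$ and $n_{-1}$ count the fresh queries outside $B_\ell$ on its path that are answered $1$ and $-1$. Call $\ell$ *balanced* if $|n_1-n_{-1}|\le\theta k$. We have shown that the balanced leaves have total $\mathbb P_0$-probability at least $\frac12$.

Fix a balanced leaf $\ell$ and either value of $y$. Consider the event that $N_j=b/2$ for $j\in B_\ell$ and $N_j=ub$ for all other $j$. Since $\Pr(N_j=b/2)\ge q^b$ and $|B_\ell|\le\theta r$, (3) shows that this event has probability at least

$$
q^{\theta k}e^{-kD(u)}(b+1)^{-r}.
$$

Given $y$ and this event, the probability of reaching $\ell$ is a product of one factor per table. The factors for $B_\ell$ are the same as under $\mathbb P_0$. At every other table, the path reads at most one distinct entry of each vector, because (11) fails. These entries are independent, and each agrees with $y$ with probability $u$. So the probability of reaching $\ell$ is

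$$
\begin{aligned}
\mathbb P_0(\ell)\,(2u)^{n_y}(2-2u)^{n_{-y}}
&=\mathbb P_0(\ell)\,e^{-(n_1+n_{-1})C(u)}\Big(\frac u{1-u}\Big)^{(n_y-n_{-y})/2}\\
&\ge\mathbb P_0(\ell)\,e^{-\tau kC(u)}q^{\theta k}.
\end{aligned}
$$

Multiply the last two bounds, and use (9) and the choice of $\theta$. For both values of $y$, the probability of reaching $\ell$ given $y$ is at least $\mathbb P_0(\ell)e^{-k(V(\tau)+\epsilon/2)}$.

The prediction at $\ell$ is wrong for one value of $y$. Summing over balanced leaves, the error given the seating is at least $\frac14e^{-k(V(\tau)+\epsilon/2)}$. Such seatings have probability at least $\frac12$. □

*Proof of Theorem 3.* Suppose that such a learner exists. Given a game, run it on the source above, and reject if it fails to output a tree of depth at most $\tau k$ within its time bound. Here $n=k|\Sigma|$, and rejection sampling generates an example in expected time $e^{O(k)}|\Sigma|^{O(1)}$.

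If the game has value $1$, then by Lemma 8 the tree has error at most $e^{-k(V(\tau)+\epsilon)}$ with probability at least $2/3$. If its value is at most $s$, then by Lemma 9 the error is at least twice this, since $k$ is large. A further $e^{O(k)}$ examples distinguish the two cases with high probability. Truncating overlong runs and repeating gives a bounded-error algorithm. As $k$ is a computable function of $|E|$, this contradicts Lemma 7. □

## 7 Conclusion

We have determined how much of the error exponent of a hidden set of independent classifiers can be recovered on a budget. A budget on greedy rounds gives $R$, and a budget on voters gives $V$ for efficient learners. Both are strictly below what exhaustive search achieves. Only Theorem 3 rests on a complexity assumption.

Our algorithm for $V$ uses $O(T^3)$ rounds. With $S$ rounds and $T$ voters, the lower bounds limit the exponent to $\min\{R(S/k),V(T/k)\}$. We do not know whether one algorithm can meet both limits at once.

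The pools in Theorem 1(b) have size $e^{O(k^4)}$, and it would be good to know whether size $e^{O(k)}$ suffices. Finally, our proof for AdaBoost.S uses its rescaling step. Whether ordinary AdaBoost also attains $R$ remains open.
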